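# Sparsity-sensitive Online Algorithms for Prize-collecting Steiner Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm for the online node-weighted prize-collecting Steiner forest problem. On $n$-vertex graphs with $k$ terminals and no subdivision of $K_h$, it is $O(\log n\cdot\log\min\{k,h\})$-competitive against the fractional optimum, for an oblivious adversary. The algorithm need not know $h$, and every graph qualifies with $h=n+1$. The ratio is therefore never worse than the best known bound of $O(\log n\log k)$, and is asymptotically better whenever $h=k^{o(1)}$. Given $h$, a deterministic variant is $O(\log k+h^2)$-competitive, which is optimal in terms of $k$ and $h$ for $k\ge h^2\ge25$. For planar graphs and graphs excluding a fixed minor, this improves the $O(\log^2 n)$ ratio of Hajiaghayi, Liaghat, and Panigrahi to the optimal $O(\log k)$.

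We also sharpen their generic reduction, which turns an algorithm that is $\alpha$-competitive against the fractional optimum into an $O(\alpha\log n)$-competitive prize-collecting algorithm. We reduce the factor on the optimum's penalties to $1+\varepsilon$. For deterministic subset-competitive algorithms, we remove the logarithmic loss by randomization. For arbitrary algorithms and $\alpha=\Omega(\log n)$ up to a small power of $n$, we show that a ratio of $\Omega(\alpha\log n/\log\alpha)$ against the fractional optimum cannot be avoided.

## 1 Introduction

In the Steiner forest (SF) problem, we buy a cheap subgraph that connects given pairs of terminals. The Steiner tree (ST) problem is the case in which all pairs share a root. In the prize-collecting (PC) variants, a pair may be left disconnected in exchange for a penalty. We study these problems online: the graph is known, the pairs arrive one at a time, and all decisions are final. Throughout, $n$ is the number of vertices and $k\ge2$ is the number of distinct terminals.

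The edge-weighted (EW) problems are well understood. The optimal competitive ratio is logarithmic for ST by Imase and Waxman [13], for SF by Berman and Coulston [4], and with penalties by Qian and Williamson [20] (see also Umboh [23]).

The node-weighted (NW) problems contain online set cover [1]. The first poly-logarithmic ratios are due to Naor *et al.* [19] and Hajiaghayi *et al.* [11]. The latter paper also obtains a logarithmic ratio, without penalties, in graphs excluding a fixed minor. Hajiaghayi, Liaghat, and Panigrahi [12] then introduced penalties through a generic reduction that loses a factor of $O(\log n)$. They obtained $O(\log^3n)$ for NW-PCST, $O(\log^4n)$ for NW-PCSF, and $O(\log^2n)$ when a fixed minor is excluded.

The best known ratio for NW-PCSF is $O(\log n\log k)$, due to Borst, Eliáš, and Venzin [6]; related algorithms appear in [7,16]. When $k$ and $n$ are polynomially related, this is optimal for polynomial-time algorithms on general graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [14]. Further progress in this regime must therefore use the structure of the graph. Structure has been exploited for online covering [5,10]. For NW-PCSF, however, we know of no earlier bound below a product of two logarithms, even in planar graphs.

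**Our Techniques and Contributions.** We measure a graph by a parameter $\theta(G)\ge3$ that we call its *hub density* (see Section 3). It is $O(h^2)$ if $G$ has no subdivision of $K_h$, and $O(h\sqrt{\log h})$ if $G$ has no $K_h$ minor. It is $O(\Delta)$ if all vertices of positive weight have degree at most $\Delta$. Following [12], we call an algorithm *strongly* competitive if its guarantee holds against the optimum of the cut LP. Randomized algorithms face an oblivious adversary.

**Theorem 1.** *Online NW-PCSF admits a randomized polynomial-time algorithm that is strongly $O(\log n\cdot\log\min\{k,\theta(G)\})$-competitive on every graph $G$. The algorithm needs to know neither $k$ nor $\theta(G)$.*

**Theorem 2.** *Given an upper bound $\theta\ge\theta(G)$, online NW-PCSF admits a deterministic polynomial-time algorithm that is strongly $O(\log k+\theta)$-competitive.*

**Corollary 1.** *For $h\ge5$ and $k\ge h^2$, the optimal competitive ratio of online NW-PCST and NW-PCSF over graphs (of any size) with no subdivision of $K_h$ is $\Theta(\log k+h^2)$, with or without randomization.*

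To our knowledge, these bounds are new even without penalties. Table 1 compares them with earlier work.

| Graphs | [12] | [6] | This paper |
|---|---|---|---|
| General | $O(\log^4n)$ | $O(\log n\log k)$ | $O(\log n\log\min\{k,\theta(G)\})$ |
| No $K_h$ subdivision | $O(\log^4n)$ | $O(\log n\log k)$ | $O(\log n\log h)$; deterministic $O(\log k+h^2)$ |
| Fixed excluded minor | $O(\log^2n)$ | $O(\log n\log k)$ | deterministic $O(\log k)$, optimal |

**Table 1.** Competitive ratios for online NW-PCSF. For NW-PCST, the first two bounds of [12] are $O(\log^3n)$.

Both algorithms spend the penalty of a demand on the *thin disks* of [12], at all distance scales, with a stopping rule in the style of [23]. Disks can pile up on heavy vertices at their boundaries, and deciding which of these to buy is a covering problem, as in [6,7,11,16]. Paths are paid for by the accounting of [4]. Bounding boundary incidences by the sparsity of a contracted graph goes back to [9,11].

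The main new idea is to split the covering problem online. Multiplicative updates [1,8] lose one logarithm for the size of a constraint, and rounding loses another for the number of constraints containing a variable (cf. [10]). Both quantities can be large in a sparse graph. We keep two fractional solutions, and at each scale move a vertex from the first to the second once it has been used $2\theta$ times. The first solution loses $\log n$ in its updates but only $\log\theta$ in rounding. For the second, the two losses are reversed.

We then ask what a generic reduction can achieve. Theorem 3 strengthens the reduction of [12] in two ways. For every strongly competitive black box, the factor on the optimum's penalties drops from $O(\alpha\log n)$ to $1+\varepsilon$, although the worst-case ratio remains $O(\alpha\log n)$. For deterministic subset-competitive black boxes, the whole ratio drops to $O(\alpha)$ in expectation. Theorem 4 shows that some such hypothesis is needed: for arbitrary black boxes, the strong competitive ratio in [12] cannot be improved by more than a factor of $O(\log\alpha)$.

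## 2 Reductions for Online Prize-Collecting Network Design

Let $G=(V,E,w)$ have nonnegative vertex weights, and let $\delta(S)\subseteq V\setminus S$ be the set of neighbors of $S$. For a vector $x$ we write $x(S)=\sum_{v\in S}x_v$. The base of $\log$ is 2, and we assume $n\ge3$.

**Problem.** We use the model of [12]. A *demand* is a function $f:2^V\to\{0,1\}$ with $f(\emptyset)=f(V)=0$. A vector $x\in[0,1]^V$ *satisfies* $f$ if $x(\delta(S))\ge f(S)$ for all $S$. Demands are *efficient*: in polynomial time, one can evaluate $f$ and find a violated constraint if there is one. For demands $f_i$ with penalties $\pi_i\ge0$, the prize-collecting LP is

$$\min\ w\cdot x+\pi\cdot z\quad\text{s.t.}\quad x(\delta(S))+z_i\ge1\ \text{ whenever } f_i(S)=1,\qquad x_v,z_i\in[0,1].\tag{LP}$$

We denote its optimum by $OPT^*$.

**Online Setting.** The pairs $(f_i,\pi_i)$ arrive in sequence, and the algorithm maintains an integral feasible solution whose variables never decrease. This is the problem OPCND. Fixing $z=0$ gives the problem OND.

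We also use a fractional version of a notion of Azar, Panigrahi, and Touitou [3]. A deterministic OND algorithm is *strongly $\alpha$-subset-competitive* if it announces a charge $c_i\ge0$ on each arrival, such that:

- its cost is at most the sum of the charges;
- for every set $I$ of arrived demands, $\sum_{i\in I}c_i$ is at most $\alpha$ times the fractional optimum for $I$ alone.

For example, this holds if each arrival is paid for by dual variables of its own cuts, and the total load on every vertex $v$ is at most $\alpha w_v$.

**Theorem 3.** *Fix a family of graphs and a family of efficient demands. The following reductions run in polynomial time, and their guarantees hold for every feasible solution $(x,z)$ of (LP).*

*(a) For $\varepsilon\in(0,1]$, a strongly $\alpha$-competitive OND algorithm yields, without additional randomness, an OPCND algorithm of (expected) cost at most $O(\varepsilon^{-1}\alpha\log n)\,w\cdot x+(1+\varepsilon)\,\pi\cdot z$.*

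*(b) A deterministic strongly $\alpha$-subset-competitive OND algorithm yields a randomized OPCND algorithm of expected cost at most $4\alpha\,w\cdot x+4\,\pi\cdot z$.*

We describe multiplicative updates continuously, here and in Section 3. As usual, it suffices to find by binary search a stopping point at which the relevant sum lies in $[1,2]$. This affects only the constants hidden in the $O$-notation.

**Algorithm for (a).** We adapt the updates of [8]. Let $\lambda=4\alpha/\varepsilon$. We maintain dual variables $y_{i,S}$, initially zero, and loads $\ell(v)=\sum_{i,S:v\in\delta(S)}y_{i,S}$. Set
$$p_v=\bigl(e^{\ell(v)/(\lambda w_v)}-1\bigr)/n$$
if $w_v>0$, and $p_v=1$ otherwise.

When $f_i$ arrives, we repeat the following while $\min\{2p,1\}$ violates one of its constraints. Take a violated set $S$, so that $p(\delta(S))<1/2$, and raise $y_{i,S}$ until $p(\delta(S))=1$. If $\sum_Sy_{i,S}$ reaches $\pi_i$, we stop at once and pay the penalty. If instead the loop ends, we pass $f_i$ to the black box.

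*Proof of Theorem 3.* (a) Every $p_v$ stays at most 1. Hence at most $2n$ raises are completed in total, and $\ell(v)\le\lambda\ln(n+1)\,w_v$. For $Y=\sum y_{i,S}$ we get
$$Y\le\sum_{i,S}y_{i,S}\bigl(x(\delta(S))+z_i\bigr)\le\lambda\ln(n+1)\,w\cdot x+\pi\cdot z.$$
Per unit increase of $Y$, the quantity $\lambda\,w\cdot p$ grows by $\sum_{v\in\delta(S)}(p_v+1/n)\le2$. The demands passed to the black box do not depend on its behavior, and $\min\{2p,1\}$ satisfies all of them. It therefore pays at most $2\alpha\,w\cdot p\le\varepsilon Y$. Our penalties total at most $Y$.

(b) We sample demands, in the spirit of [2,18]. Simulate the black box on $f_i$ to learn $c_i$. With probability $\min\{1,\pi_i/c_i\}$ (one if $c_i=0$), commit to this step. Otherwise, restore the previous state and pay $\pi_i$.

Given the past, the expected penalty is at most the expected committed charge. So our expected cost is at most twice the expected sum of committed charges. The committed demands with $z_i\le1/2$ are satisfied by $\min\{2x,1\}$, so their charges always total at most $2\alpha\,w\cdot x$. Every other demand has expected committed charge at most $\pi_i\le2\pi_iz_i$. ∎

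## 3 Sparsity-sensitive Algorithms for Online NW PCSF

**The Problem.** The graph is connected, and demand $i$ is a pair $(s_i,t_i)$ with penalty $\pi_i$. Thus $f_i(S)=1$ when $S$ contains exactly one of $s_i,t_i$. As in [12], terminals have weight zero. This is arranged by attaching a zero-weight pendant to every vertex, and (LP) refers to the resulting graph.

**Hub Density.** Let $\theta(G)$ be the least integer $\theta\ge3$ such that
$$\sum_{B\in\mathcal B}|X\cap\delta(B)|\le\theta\,(|X|+|\mathcal B|)\tag{1}$$
for every set $X$ of positive-weight vertices and every family $\mathcal B$ of disjoint connected subsets of $V\setminus X$. Zero-weight pendants do not change $\theta(G)$. Indeed, a set consisting of one pendant has one neighbor, and pendants can be deleted from all other sets.

**Lemma 1.** *(i) If all positive-weight vertices have degree at most $\Delta$, then $\theta(G)\le\max\{3,\Delta\}$. (ii) If $G$ has no $K_h$ minor, then $\theta(G)=O(h\sqrt{\log h})$. (iii) If $G$ has no subdivision of $K_h$, then $\theta(G)\le10h^2$.*

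*Proof.* The left side of (1) counts the edges of a bipartite minor $\Gamma$ of $G$ with sides $X$ and $\mathcal B$. Part (i) is immediate. Part (ii) holds because $K_h$-minor-free graphs have average degree $O(h\sqrt{\log h})$ [15,22].

For (iii) we adapt the standard linkage argument. Every graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph [17]. In a $10j$-connected graph, any $j$ disjoint pairs of vertices can be joined by vertex-disjoint paths [21].

If (1) fails for $\theta=10h^2$, then $\Gamma$ has a $5h^2$-connected subgraph. In this subgraph, choose $h$ vertices of $X$ and $h-1$ neighbors of each, all distinct. Deleting the $h$ vertices leaves a $10\binom h2$-connected graph. We can therefore link the chosen neighbors to obtain a subdivision of $K_h$ in $\Gamma$ whose branch vertices lie in $X$. Each $B\in\mathcal B$ is used by at most one path and can be replaced by a path inside $B$. This gives a subdivision of $K_h$ in $G$. ∎

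**Disks.** Let $d(u,v)$ be the least weight of a $u$–$v$ path, including its endpoints, and let $B(u,\rho)=\{v:d(u,v)\le\rho\}$. A *scale* is a number $r=2^j$ with $j\in\mathbb Z$. The *rim* of a terminal $u$ at scale $r$ is
$$R(u,r)=\delta(B(u,r))\setminus B(u,2r).$$
Let $V_r=\{v:w_v>r\}$. Then $R(u,r)\subseteq V_r$, while $B(u,r)$ is connected and disjoint from $V_r$. Summing a geometric series gives, for every nonnegative vector $p$,
$$\sum_r r\,p(V_r)\le2\,w\cdot p.\tag{2}$$

A *disk* $(u,r,\tau)$ has a terminal $u$ as its center, a scale $r$, and a thinness $\tau\ge0$. Its *value* is $\tau r$. We use the following notation for the disks created so far.

- $T_r$ is the total thinness at scale $r$, and $Y=\sum_rrT_r$ is the total value.
- $m_r(u)$ is the total thinness of scale-$r$ disks centered within distance $4r$ of $u$.
- $\ell(v)$ is the total value of the disks that have $v$ in their rim.

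**Algorithm.** The purchased set $H$ initially consists of all zero-weight vertices. A *hub rule*, specified later, buys some positive-weight vertices, called *hubs*, and may signal a disk to stop growing. At each scale we also keep a set of terminals called *sites*.

Let $\omega$ be the least positive weight (if there is none, the problem is trivial). A demand $(s,t)$ with penalty $\pi$ is handled in two steps.

1. For each $u\in\{s,t\}$ and each scale $r$ with $\omega/36\le r<d(s,t)/18$, do the following unless a scale-$r$ site lies within distance $8r$ of $u$. Create a disk $(u,r,0)$ and raise its thinness until one of these conditions holds, possibly at once:

   (a) $m_r(u)\ge1$;

   (b) the hub rule signals;

   (c) the disks of this demand have total value $\pi$.

   If (a) or (b) holds, make $u$ a scale-$r$ site, and call it *full* if (a) holds. Otherwise, pay the penalty and stop processing this demand.

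   A new site is *supported* if its rim contains a hub at this moment. Its *anchor* is such a hub if it is supported, and the site itself otherwise.

2. Let $c$ be the distance from $s$ to $t$ when the vertices of $H$ are free. If $c>0$, take the scale $r$ with $18r<c\le36r$. Buy a cheapest $s$–$t$ path. Also connect each of $s,t$ by a cheapest path to the anchor of a scale-$r$ site within distance $8r$ of it.

The sites needed in Step 2 exist because $\omega\le c\le d(s,t)$. The number of scales per demand is polynomial in the input size.

**Analysis.** The next four lemmas hold for every hub rule. Let $X$ be the set of hubs, and let $U$ be the sum of the scales of all unsupported sites.

**Lemma 2.** *The algorithm pays at most $Y+54U+109\,w(X)$. The scales of the full sites sum to at most $Y$.*

*Proof.* The penalties total at most $Y$ by condition (c). Anchors belong to $H$, so in Step 2 each terminal reaches its anchor at cost at most $9r$. The step therefore costs at most $54r$.

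Since $c>18r$, the two anchors lie in different components of $G[H]$ before the step, and they lie in the same component after it. So the number of such steps at scale $r$ is at most the number of scale-$r$ anchors. Each of these anchors is an unsupported site or belongs to $X\cap V_r$. By (2), all paths cost at most $54(U+2w(X))$. The hubs cost another $w(X)$.

Sites of scale $r$ are more than $8r$ apart, so no disk contributes to $m_r(u)$ for two of them. Hence there are at most $T_r$ full sites at scale $r$. ∎

**Lemma 3.** *For every $v$ and $r$, the disks $(u,r,\tau)$ with $v\in B(u,2r)$ have total thinness at most 1. In particular, $T_r\le k$.*

*Proof.* Consider the last such disk of positive thinness, and let $u$ be its center. The other centers lie within $4r$ of $u$, and $m_r(u)\le1$ when this disk stopped growing. For the second claim, sum over the terminals $v$. ∎

**Lemma 4.** *If $\ell(v)\le\beta w_v$ for all $v$, then $Y\le2(\log k+5+\beta)\,OPT^*$.*

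*Proof.* Assume $Y>0$ and let $(x,z)$ be optimal for (LP). Consider a disk $(u,r,\tau)$ of demand $i$. For $\rho\in[0,r]$, the ball $B(u,\rho)$ separates the pair, so $x(\delta(B(u,\rho)))+z_i\ge1$. A vertex $v$ lies in $\delta(B(u,\rho))$ only if $d(u,v)-w_v\le\rho<d(u,v)$, and only if $v\in B(u,2r)\cup R(u,r)$. Integrating over $\rho$ gives
$$r\le rz_i+\sum_{v\in B(u,2r)}w_vx_v+r\,x(R(u,r)).$$

Multiply by $\tau$ and sum over the disks of scale at least $r_0=Y/(4k)$. The omitted disks have total value at most $2kr_0=Y/2$. Using Lemma 3 and $T_r\le Y/r$, we obtain
$$Y/2\le\pi\cdot z+w\cdot x\sum_{r\ge r_0}\min\{1,Y/r\}+\beta\,w\cdot x.$$
At most $\log k+3$ scales lie in $[r_0,Y]$, and the larger scales contribute at most 2 to the sum. ∎

Suppose $\theta\ge\min\{k,\theta(G)\}$. Then (1) holds for any subset of $V_r$ and any family of disjoint radius-$r$ balls around terminals, since such a family has at most $k$ members. We extend this to overlapping disks.

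**Lemma 5.** *If $\theta\ge\min\{k,\theta(G)\}$ and $A\subseteq V_r$, then the scale-$r$ disks satisfy*
$$\sum_{(u,r,\tau)}\tau\,|A\cap R(u,r)|\le\theta\,(2T_r+4|A|).$$

*Proof.* Pick each scale-$r$ disk independently with probability $\tau/2$. Keep a picked disk if its radius-$r$ ball meets that of no other picked disk. If $B(u',r)$ meets $B(u,r)$, then $u\in B(u',2r)$. By Lemma 3 and a union bound, each disk is therefore kept with probability between $\tau/4$ and $\tau/2$. Apply (1) to the kept balls and take expectations. ∎

**A Deterministic Hub Rule.** Buy a positive-weight vertex $v$ as soon as $\ell(v)=10\theta w_v$. Signal whenever the current rim contains a hub.

*Proof of Theorem 2.* No load exceeds $10\theta w_v$. Every unsupported site is full, so $U\le Y$. Lemma 5 with $A=X\cap V_r$, together with (2), gives
$$10\theta\,w(X)=\sum_{v\in X}\ell(v)\le\sum_rr\,\theta\,(2T_r+4|X\cap V_r|)\le2\theta Y+8\theta\,w(X).$$
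Thus $w(X)\le Y$, and the cost is at most $164Y$ by Lemma 2. Now apply Lemma 4 with $\beta=10\theta$. ∎

**A Randomized Hub Rule.** We describe one *run* of the algorithm, with an integer guess $\theta\ge3$. Let $a=\ln\theta$ and $b=\ln n$; both are at least 1.

Sites that are not full will be classified as *early* or *late*. A vertex is *busy at scale $r$* if it lies in the rims of at least $2\theta$ early scale-$r$ sites. We split the load as $\ell=\ell_1+\ell_2$. A growing disk of scale $r$ adds its value to $\ell_2(v)$ for rim vertices $v$ that are busy at scale $r$, and to $\ell_1(v)$ for its other rim vertices. For $w_v>0$, set
$$p_v=\frac{e^{\ell_1(v)/(aw_v)}-1}{n},\qquad q_v=\frac{e^{\ell_2(v)/(bw_v)}-1}{\theta^2},$$
and set $p_v=q_v=0$ otherwise.

Let $R_2$ be the set of busy vertices in the current rim, and let $R_1$ be the rest of the rim. The rule signals when $p(R_1)\ge1$ or $q(R_2)\ge1$. A resulting site that is not full is early if $p(R_1)\ge1$, and late otherwise.

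Each vertex $v$ has an independent exponential threshold of mean 1. It is bought as a hub when $ap_v+bq_v$ reaches this threshold.

Finally, if completing a disk would make $b\,w\cdot q>34Y$, we do not create that disk and end the run. We then start a fresh run with guess $\theta^2$, beginning with the current demand. The first guess is 3, and the output is the union of the purchases of all runs.

The disks, sites, penalties, and restarts do not depend on the thresholds. In particular, $Y$, $p$, and $q$ are deterministic. All quantities below refer to a single run.

**Lemma 6.** *For every guess $\theta$, a run has expected cost $O(\log n\log\theta)\,OPT^*$.*

*Proof.* A coordinate of $p$ or $q$ grows only while a sum containing it is below 1. Thus $p_v,q_v\le1$, and
$$\ell(v)\le\bigl(a\ln(n+1)+b\ln(\theta^2+1)\bigr)w_v.$$
Lemma 4 gives $Y=O(\log n\log\theta)\,OPT^*$. It remains to show that the expected cost is $O(Y)$.

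Per unit increase of $Y$, the quantity $a\,w\cdot p$ grows by $\sum_{v\in R_1}(p_v+1/n)\le2$. So $a\,w\cdot p\le2Y$. The restart rule ensures $b\,w\cdot q\le34Y$. Since $v$ becomes a hub with probability at most $ap_v+bq_v$, we have $\mathbb E[w(X)]\le36Y$.

Let $N_r$ be the number of early scale-$r$ sites. Each has $p(R_1)\ge1$, and a vertex belongs to $R_1$ for at most $2\theta$ of them. Hence $N_r\le2\theta\,p(V_r)$, and by (2),
$$\sum_rrN_r\le4\theta\,w\cdot p\le8\theta Y.\tag{3}$$
An early site is unsupported with probability at most $e^{-a}=1/\theta$. Early sites thus contribute at most $8Y$ to $\mathbb E[U]$.

A late site is unsupported with probability at most $e^{-b}=1/n$. So at any one scale, the expected number of unsupported late sites is at most 1. A late site can exist at scale $r$ only if $q(V_r)\ge1$. Late sites therefore contribute at most $\sum_rr\,q(V_r)\le2\,w\cdot q\le68Y$.

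Full sites contribute at most $Y$. Hence $\mathbb E[U]\le77Y$, and Lemma 2 completes the proof. ∎

**Lemma 7.** *If $\theta\ge\min\{k,\theta(G)\}$, then no restart occurs.*

*Proof.* Consider the state just after completing any disk, ignoring the restart test. The proof of (3) did not use that test, so (3) holds in this state.

Let $A_r\subseteq V_r$ be the set of vertices that are now busy at scale $r$. The radius-$r$ balls of the early scale-$r$ sites are disjoint, so (1) gives $2\theta|A_r|\le\theta(|A_r|+N_r)$. Thus $|A_r|\le N_r$.

While a disk of scale $r$ centered at $u$ was growing, $b\,w\cdot q$ grew per unit of $Y$ by
$$\sum_{v\in R_2}(q_v+\theta^{-2})\le1+\theta^{-2}|A_r\cap R(u,r)|.$$
By Lemma 5 and (3),
$$b\,w\cdot q\le Y+\theta^{-1}\sum_rr\,(2T_r+4N_r)\le Y+2Y/\theta+32Y\le34Y.\qquad∎$$

*Proof of Theorem 1.* By Lemma 7, the last guess is at most $\min\{k,\theta(G)\}^2$. Since $\log\theta$ doubles from run to run, the bounds of Lemma 6 form a geometric series. ∎

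## 4 Lower Bounds

**Excluded Subdivisions.** We first show that both terms in $\log k+h^2$ are needed, even for ST without penalties.

*Proof of Corollary 1.* The upper bound follows from Theorem 2 and Lemma 1. The $\Omega(\log k)$ bound of [13] uses series-parallel graphs and is well known to hold for randomized algorithms. Subdividing edges makes these graphs node-weighted. It remains to prove a bound of $\Omega(h^2)$.

Take a perfect binary tree of depth $t=\lfloor h^2/4\rfloor-1$, with leaves numbered from left to right. Create a vertex $v_i$ of weight 1 for each leaf $i$. For each tree node $u$, create a zero-weight path $P_u$ with one vertex for each leaf $i$ below $u$, in order, and join that vertex to $v_i$. We say that both vertices have *position* $i$.

Path vertices have degree at most 3, so the branch vertices of a subdivision of $K_h$ would be among the $v_i$. Splitting them evenly by position would give $\lfloor h^2/4\rfloor$ edge-disjoint paths across the gap between two consecutive positions. At most $t$ edges cross any gap, so there is no such subdivision.

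Choose a uniformly random root-to-leaf path $u_0,\dots,u_t$, and present one terminal from each of $P_{u_0},\dots,P_{u_t}$ in order. The optimum is 1. After step $j\ge1$, the algorithm owns some $v_i$ with $i$ below $u_j$. For $j<t$, this $i$ is not below $u_{j+1}$ with probability $1/2$. The vertices wasted in this way are distinct, so the expected cost is at least $(t-1)/2$. ∎

**Arbitrary Black Boxes.** Our last result shows that the logarithmic loss in [12, Theorem 3] is necessary up to a factor of $\log\alpha$, regardless of running time.

**Theorem 4.** *There is a constant $C$ such that the following holds for every integer $D\ge2$ and every $\alpha$ with $CD\le\alpha\le2^D$. There are a node-weighted graph with $\log n=\Theta(D)$ and a family of efficient demands for which OND has a deterministic strongly $\alpha$-competitive algorithm, while every randomized OPCND algorithm has strong competitive ratio $\Omega(\alpha\log n/\log\alpha)$.*

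We again hide a leaf in a binary tree, but now each leaf fails a small fraction of the demands. With penalties, the optimum simply pays for these demands. Without penalties, the adversary must either pay to cover them or avoid them, and avoiding them nearly reveals the leaf.

**Construction.** Let $g=\lfloor\gamma\alpha/\log\alpha\rfloor$ for a small constant $\gamma>0$; for large $C$ we have $g\ge1$. Let $P$ be a power of two with $gD^2\le P<2gD^2$. Identify the nodes of a perfect binary tree of depth $D$ with distinct elements of a field $\mathbb F$ of size $\max\{P,2^{D+1}\}$. A node counts as being below itself.

Fix $Q\subseteq\mathbb F$ of size $|\mathbb F|/P$, and let $\Phi$ be the set of all $m=|\mathbb F|^2$ affine maps $\mathbb F\to\mathbb F$. A map $\phi$ *marks* a node $v$ if $\phi(v)\in Q$. It *blocks* every node below a marked node. For a uniform $\phi$, the marks are pairwise independent and have probability $1/P$. By Chebyshev's inequality, every nonempty set $W$ of nodes satisfies
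$$\Pr[\phi\text{ marks no node of }W]\le P/|W|.\tag{4}$$

The graph is complete. Its vertices are:

- the tree nodes, each of weight 1;
- for each leaf $v$, a set $Z_v$ of $2g$ vertices of weight 1;
- for each node $u$ and each $\phi\in\Phi$, a vertex $e_{u,\phi}$ of weight $g/m$.

Thus $\log n=\Theta(D)$. In a complete graph, every nonempty proper set $K$ equals $\delta(V\setminus K)$, so a demand can be specified by the sets that must be hit. The demand $(u,\phi)$ requires hitting:

1. the set $K(u,\phi)$, consisting of $u$ and the leaves below $u$ that $\phi$ does not block;
2. every set consisting of $e_{u,\phi}$ and $g+1$ vertices of $Z_v$ for each leaf $v$ below $u$.

These demands are efficient, since the lightest set of the second kind is found by sorting each $Z_v$. Call a leaf $v$ *open* if at least $g$ vertices of $Z_v$ have been bought. An integral solution hits all sets of the second kind exactly when it contains $e_{u,\phi}$ or has an open leaf below $u$.

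**Lemma 8.** *Every randomized OPCND algorithm has strong competitive ratio at least $gD/10$.*

*Proof.* Choose a uniformly random root-to-leaf path $u_0,\dots,u_D$. In stage $j=0,\dots,D-1$, present all $m$ demands $(u_j,\phi)$, each with penalty $g/m$.

Put $x=1$ on $u_D$ and $x=1/(g+1)$ on $Z_{u_D}$, and put $z=1$ on the demands whose map blocks $u_D$. This is feasible and costs at most $1+2+gD(D+1)/P\le5$.

If the algorithm has no open leaf below $u_j$ after stage $j$, then it has paid at least $g$ for the penalties and vertices $e_{u_j,\phi}$ of that stage. Otherwise, fix such a leaf. With probability $1/2$ it is not below $u_{j+1}$, and in that case we charge its cost of at least $g$ to stage $j$. No cost is charged twice, so the expected cost is at least $gD/2$. ∎

**Lemma 9.** *OND has a deterministic strongly $O(D+g\log(gD))$-competitive algorithm.*

*Proof.* Let $\Phi_u$ be the set of maps requested with $u$ so far, including the current one. On demand $(u,\phi)$, buy $u$. If there is an open leaf below $u$, do nothing more. Otherwise, if $|\Phi_u|\le m/D$, buy $e_{u,\phi}$. In the remaining case, call $u$ an *opener* and open a leaf below it, chosen as described next. Note that an opener is never an ancestor of an earlier opener.

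Let $W_u$ consist of $u$ and the nodes below it that no map currently in $\Phi_u$ blocks. By (4), $|W_u|\le DP$. Openers are divided into groups, each with a *leader*. If $u$ has a leader among its ancestors, and the nearest such leader $a$ has $u\in W_a$, then $u$ joins the group of $a$. Otherwise, $u$ leads a new group and we set $a=u$. Descend from $u$, always moving to a child whose subtree contains the most nodes of $W_a$, and open the leaf reached.

*Cost of the nodes and the vertices $e_{u,\phi}$.* Let $L$ be the fractional optimum. Any family of disjoint requested sets $K(u,\phi)$ has at most $L$ members. In particular, so does any antichain of requested nodes. Hence at most $(D+1)L$ nodes are requested, and each accounts for a cost of at most $1+g/D$.

*There are at most $2L$ leaders.* Order the leaders into a forest by ancestry. For a childless leader $a$, select any requested set $K(a,\phi)$. If a leader $a$ has exactly one child $u$, then $u\notin W_a$, so some requested set $K(a,\phi)$ avoids the whole subtree of $u$; select it. The selected sets are disjoint, so these two kinds of leaders number at most $L$. Leaders with several children are fewer than childless leaders.

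*There are at most $3L(1+\log(DP))$ openers.* Call an opener $u$ *lowest* if no other member of its group is below it. If no other opener at all is below $u$, then $u$ belongs to the antichain of such openers, which has size at most $L$. Otherwise, a topmost opener strictly below a lowest opener $u$ must be a leader, and this leader determines $u$. So there are at most $3L$ lowest openers.

Now let $u'$ be strictly below $u$, with both in the group of $a$. Then $u'$ is not on the path chosen for $u$, since it would otherwise have had an open leaf below it. The subtree of $u'$ therefore contains at most half as many nodes of $W_a$ as the subtree of $u$, and it contains at least one. So a group has at most $1+\log(DP)$ members on any root-to-leaf path. Every opener has a lowest member of its group below it, which gives the claimed count.

Each opener costs $g$, so the total cost is $O(D+g\log(gD))\,L$. ∎

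*Proof of Theorem 4.* Since $g,D\le\alpha$, the ratio in Lemma 9 is $O(D+g\log\alpha)$. This is at most $\alpha$ when $\gamma$ is small and $C$ is large. The bound in Lemma 8 is $gD/10=\Omega(\alpha\log n/\log\alpha)$. ∎
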